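# Multiple Source Adaptation without Labels: A Gap Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi divergence guarantee of Mansour, Mohri, and Rostamizadeh for an unknown target distribution holds for a hypothesis that depends on the target function. We study the factor by which the source error must be inflated in that guarantee when the learner receives only the $k$ source distributions and hypotheses. For the worst convex loss, the optimal factor is exactly $(k+1)/2$. Our main result is a gap theorem for bounded convex regression losses and mixture targets: the factor is bounded if the loss verifies a relaxed triangle inequality, and is otherwise at least $\frac12k^{\log 2/\log 3}$ for all large $k$. A new combining rule shows that this exponent is tight and that every exponent between it and one occurs. For Rényi divergences of finite order the gap disappears, and the order can decide whether the factor is bounded or polynomial. Finally, we characterize the factor up to a constant for general convex losses. For the exponential loss, it is $\Theta(k^{1/4})$.

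## 1 Introduction

In *multiple source adaptation*, a learner is given $k$ source distributions $Q_i$ and, for each of them, a hypothesis $h_i$ with loss at most $\epsilon$ on that source. It must derive a hypothesis that is accurate on a target distribution $P$. A principal motivation for this model is that the labeled data used to train the $h_i$ is often no longer accessible [2, 5, 9].

Mansour, Mohri, and Rostamizadeh [6] showed that some distribution weighted combination of the $h_i$ has loss arbitrarily close to $\epsilon$ on all mixtures of the sources. They then extended this result to arbitrary targets [7, Theorem 5]. For a convex loss bounded by one, a single hypothesis has loss at most
$$\big[d_\alpha(P\|\mathcal Q)(\epsilon+\delta)\big]^{\frac{\alpha-1}{\alpha}}$$
for every $P$, where $d_\alpha(P\|\mathcal Q)$ is the exponential of the Rényi divergence from $P$ to the mixtures and $\delta>0$ is arbitrary.

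The discussion in [7] describes this hypothesis as based on the $Q_i$ and $h_i$ alone. But the theorem is for a fixed target function $f$, and the weights solve a fixed point equation that involves $f$. The optimization problems of [2, 5] likewise involve the losses of the combined hypothesis. The recent convex formulation of [9] uses aggregate source risks, and its guarantee contains an additional data-dependent term.

Two types of guarantees are known for rules that do not use $f$. The $r$-norm combinations have loss at most $k\epsilon$ on all mixtures, for any convex loss [7, Theorem 8]. When the loss obeys the triangle inequality, a loss of about $3\epsilon$ can be achieved [6]. The lower bound of [7] uses identical sources and thus does not tell whether a dependence on $k$ is ever necessary.

This paper determines that dependence. We denote by $C_\alpha(k)$ the smallest factor by which $\epsilon$ must be multiplied for the guarantee above to be achievable without $f$. The case $\alpha=\infty$ is equivalent to that of mixture targets. Let
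$$\kappa=\frac{\log 2}{\log 3}\approx 0.63 .$$

We first show that $C_\infty(k)=(k+1)/2$ for the insensitive loss of support vector regression [8], the method used in the sentiment analysis experiments of [7]. Thus, the dependence on $f$ in Theorem 5 of [7] cannot be removed. Over the class of convex losses, the 2-norm combination of [7] turns out to be exactly minimax optimal.

We then classify the bounded convex losses of the form $\phi(|y-z|)$. The factor $C_\infty(k)$ is bounded if and only if the loss verifies the $\beta$-inequality, the relaxed triangle inequality used for a different purpose in [3] and [7, Section 5]. Otherwise, it is at least $\frac12k^\kappa$ for all large $k$. No such loss has a factor of order $\log k$ or $\sqrt k$, while every order $k^\theta$ with $\theta\in[\kappa,1]$ occurs. For finite $\alpha$, all exponents in $[0,1]$ occur. Our lower bounds hold for arbitrary rules, with no restriction on their form or running time.

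Two of our arguments have antecedents. Using a consistent function as a proxy for $f$ is the idea behind the $3\epsilon$ bound of [6]. Squared weights and the constant $(k+1)/2$ appear in the work of Christodoulou, Koutsoupias, and Kovács on fractional scheduling [1], whose matching lower bound is for algorithms that treat each task separately.

Section 2 introduces our definitions. Section 3 gives the lower bounds, including the gap theorem. Section 4 presents a combining rule that matches them. Section 5 treats general convex losses and margin-based losses.

## 2 Preliminaries

### 2.1 Label-Free Combining Rules

Hypotheses map a finite input space $\mathcal X$ to a closed interval $\mathcal Y$, and target functions map $\mathcal X$ to a label set $\mathcal Z$. The loss $L\colon\mathcal Y\times\mathcal Z\to[0,\infty)$ is continuous and convex in its first argument. We write $\mathcal L_P(h,f)=\sum_xP(x)L(h(x),f(x))$.

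An *instance* consists of $\mathcal X$, distributions $Q_1,\dots,Q_k$ with $k\ge2$, hypotheses $h_1,\dots,h_k$, and a number $\epsilon>0$. A function $f$ is *consistent* with it if $\mathcal L_{Q_i}(h_i,f)\le\epsilon$ for all $i$. A *label-free rule* is any map from instances to hypotheses. Randomization is of no help, since by convexity a random hypothesis can be replaced by its mean.

### 2.2 Rényi Divergence and the Optimal Factor

For $\alpha\in(1,\infty)$, let
$$d_\alpha(P\|Q)=\Big[\sum_x\frac{P^\alpha(x)}{Q^{\alpha-1}(x)}\Big]^{\frac1{\alpha-1}},\qquad d_\infty(P\|Q)=\max_{x:P(x)>0}\frac{P(x)}{Q(x)} .$$
We denote by $d_\alpha(P\|\mathcal Q)$ the infimum of $d_\alpha(P\|Q)$ over the mixtures $Q$ of the sources. Throughout, $p=\alpha/(\alpha-1)$, with $p=1$ for $\alpha=\infty$. When $\alpha$ is finite, we assume that $L\le1$.

The *optimal factor* $C_\alpha(k)$ is the infimum of the numbers $C>0$ for which some label-free rule returns, on every instance with $k$ sources, a hypothesis $h$ such that
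$$\mathcal L_P(h,f)\le\big[C\,d_\alpha(P\|\mathcal Q)\,\epsilon\big]^{1/p}\quad\text{for all }P\text{ and all consistent }f. \tag{1}$$
The following lemma reduces (1) to a statement about the sources.

**Lemma 1** *If $\mathrm E_{x\sim Q_j}[L(h(x),f(x))^p]\le C\epsilon$ for all $j$ and all consistent $f$, then (1) holds. Conversely, (1) implies $\mathcal L_{Q_j}(h,f)^p\le C\epsilon$ for all $j$ and all consistent $f$.*

**Proof:** By linearity, the assumption extends to any mixture $Q$. By Hölder's inequality, as in [7, Lemma 1], $\mathcal L_P(h,f)^p\le d_\alpha(P\|Q)\,\mathrm E_Q[L(h,f)^p]$, which gives (1). For the converse, take $P=Q_j$. ∎

In particular, $C_\infty(k)$ is the optimal factor for mixture targets, and $C_\alpha(k)\le C_\infty(k)$ when $L\le1$.

### 2.3 Regression Losses

A *regression loss* is a loss $L(y,z)=\phi(|y-z|)$ on $\mathcal Y=\mathcal Z=[0,1]$, where $\phi\colon[0,1]\to[0,1]$ is continuous and convex, $\phi(0)=0$, $\phi(1)=1$, and $\phi(\frac12)>0$. Such a function $\phi$ is nondecreasing. The last condition only excludes the losses for which the constant prediction $\frac12$ is always perfect.

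The loss *verifies the $\beta$-inequality* if, for some $\beta>0$,
$$L(a,c)\le\beta\,[L(a,b)+L(b,c)]\quad\text{for all }a,b,c .$$

Our bounds are expressed in terms of
$$B_\alpha(k)=\sup_{s,t}\ \frac{\phi(s+t)^p}{\max\{\phi(s),\ \phi(s+2t)/k\}}, \tag{2}$$
where the supremum is over $0\le t\le s$ with $s+t\le\frac12$ and $\phi(s+t)>0$. Note that $\phi(\frac12)^{p-1}\le B_\alpha(k)\le k$.

## 3 Lower Bounds

### 3.1 A Family of Hard Instances

In the following construction, every two sources share one point and disagree on it. For each source, there is a consistent function that sides with that source in all of its disagreements.

**Lemma 2** *For any regression loss and any $\alpha\in(1,\infty]$, $C_\alpha(k)\ge\frac12B_\alpha(k)$.*

**Proof:** Fix $s,t$ as in (2), and let $m=\max\{\phi(s),\phi(s+2t)/k\}>0$. Let $\mathcal X$ be the set of two-element subsets of $\{1,\dots,k\}$, and let $Q_j$ be uniform over the $k-1$ pairs containing $j$. At $x=\{i,j\}$ with $i<j$, define
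$$h_i(x)=\tfrac12-t,\quad h_j(x)=\tfrac12+t,\quad f_i(x)=\tfrac12-(s+t),\quad f_j(x)=\tfrac12+(s+t),$$
and $h_l(x)=f_l(x)=\frac12$ for $l\notin x$. Then, for all $i\ne j$,
$$\mathcal L_{Q_j}(h_j,f_j)=\phi(s),\qquad \mathcal L_{Q_i}(h_i,f_j)=\frac{\phi(s+2t)+(k-2)\phi(t)}{k-1}.$$
Since $\phi(t)\le\phi(s)\le m$ and $\phi(s+2t)\le km$, both quantities are at most $2m$. Thus, every $f_j$ is consistent for $\epsilon=2m$.

Let $h$ be any hypothesis. At $x=\{i,j\}$, the convexity and monotonicity of $\phi$ give
$$L(h(x),f_i(x))+L(h(x),f_j(x))\ge2\phi(s+t). \tag{3}$$
Summing over all pairs yields $\sum_j\mathcal L_{Q_j}(h,f_j)\ge k\phi(s+t)$. Hence $\mathcal L_{Q_j}(h,f_j)\ge\phi(s+t)$ for some $j$. By Lemma 1, (1) then requires $\phi(s+t)^p\le2mC$. ∎

The same bound holds with arbitrarily small $\epsilon$. Indeed, add a point at which all functions equal $\frac12$, and give it mass $1-\rho$ in every source. This multiplies $\epsilon$ by $\rho$, while each original $Q_j$, used as a target, has $d_\alpha\le1/\rho$.

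### 3.2 Optimality of the 2-Norm Combination

The 2-norm combination of [7] is defined by
$$h_{2\text{-norm}}(x)=\sum_{i}\frac{Q_i^2(x)}{\sum_lQ_l^2(x)}\,h_i(x),$$
and is arbitrary where all sources vanish.

**Theorem 3** *For any loss, $h_{2\text{-norm}}$ verifies (1) with $C=(k+1)/2$. For the insensitive loss $\phi(t)=\max\{0,t-\tau\}/(1-\tau)$ with $0<\tau<\frac12$, we have $C_\infty(k)=(k+1)/2$.*

**Proof:** By the convexity of $L$,
$$\mathcal L_{Q_j}(h_{2\text{-norm}},f)\le\sum_i\sum_x\frac{Q_i(x)Q_j(x)}{\sum_lQ_l^2(x)}\,Q_i(x)L(h_i(x),f(x)).$$
The fraction is at most $1$ for $i=j$ and at most $\frac12$ otherwise. The sum is therefore at most $\frac{k+1}2\epsilon$, and Lemma 1 gives the first statement.

For the lower bound, use the construction of Lemma 2 with $s=\tau$ and $t=\min\{\tau,\frac12-\tau\}$. Then $\phi(s)=\phi(t)=0$ and $\phi(s+2t)=2\phi(s+t)>0$. Add points $x_1,\dots,x_k$ at which all hypotheses equal $\frac12$. Let $Q_j$ give mass $a$ to each pair containing $j$ and mass $b$ to $x_j$, where $a$, $b$, and $\epsilon$ are determined by
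$$(k-1)a+b=1,\qquad 2a\,\phi(s+t)=b\,\phi(\tfrac12)=\epsilon .$$

For $z\in\{0,1\}$, extend $f_j$ to a function $f_{j,z}$ equal to $z$ at $x_j$ and to $\frac12$ at the other new points. Its loss against $h_j$ on $Q_j$ is $b\phi(\frac12)=\epsilon$. Its loss against $h_i$ on $Q_i$, for $i\ne j$, is $a\phi(s+2t)=\epsilon$. Thus, it is consistent.

By (3) and the inequality $L(y,0)+L(y,1)\ge2\phi(\frac12)$, for any $h$, the average of $\mathcal L_{Q_j}(h,f_{j,z})$ over $j$ and $z$ is at least
$$(k-1)a\,\phi(s+t)+b\,\phi(\tfrac12)=\tfrac{k+1}2\,\epsilon. \qquad ∎$$

### 3.3 Gap Theorem

We first identify the regression losses for which the number of sources does not matter.

**Theorem 4** *For a regression loss and $\alpha\in(1,\infty]$, $C_\alpha(k)$ is bounded in $k$ if and only if there is $K$ such that*
$$\phi(2t)^p\le K\phi(t)\quad\text{for all }t\in[0,\tfrac14]. \tag{4}$$
*For $\alpha=\infty$, this condition is equivalent to the $\beta$-inequality.*

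**Proof:** By Lemma 2 with $s=t$, we have $\phi(2t)^p\le2C_\alpha(k)\max\{\phi(t),\phi(3t)/k\}$. If $C_\alpha(k)$ is bounded, letting $k\to\infty$ gives (4).

Conversely, assume (4). Then $\phi(\frac14)>0$, since $\phi(\frac12)>0$. With $K'=\max\{K,1/\phi(\frac14)\}$, the inequality $\phi(\min\{2t,1\})^p\le K'\phi(t)$ holds for all $t\in[0,1]$. Applying it to $t=\max\{|a-b|,|b-c|\}$ yields
$$L(a,c)^p\le K'\,[L(a,b)+L(b,c)]. \tag{5}$$
Let the rule return any consistent function $g$. By (5) with $b=h_j(x)$, we have $\mathrm E_{Q_j}[L(g,f)^p]\le2K'\epsilon$ for all consistent $f$. Hence $C_\alpha(k)\le2K'$.

For $p=1$, (5) is the $\beta$-inequality. In turn, that inequality applied to $0,t,2t$ gives (4). ∎

For $p=1$, condition (4) can fail arbitrarily slowly, or only along a sparse sequence of scales. One might therefore expect $C_\infty(k)$ to be able to grow arbitrarily slowly. The next theorem shows that it cannot. Its proof selects a scale at which $\phi$ is touched from above by a power function, as in the classical method of Pólya peaks.

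**Theorem 5** *If a regression loss does not verify the $\beta$-inequality, then, for all sufficiently large $k$,*
$$C_\infty(k)\ge\tfrac12\,k^{\kappa}.$$
*If $\phi$ vanishes at a positive point, then $C_\alpha(k)=\Theta(k)$ for every $\alpha\in(1,\infty]$.*

**Proof:** Suppose first that $\phi$ vanishes at a positive point. Let $s\in(0,\frac12)$ be its largest zero, and let $t=\min\{s,\frac12-s\}$. Lemma 2 gives $C_\alpha(k)\ge\frac k2\,\phi(s+t)^p/\phi(s+2t)$, and Theorem 3 gives a linear upper bound. This proves both statements in that case.

Suppose now that $\phi>0$ on $(0,1]$. Let $r=\log_3k$, so that $3^r=k$ and $2^r=k^\kappa$, and assume that $2^r>1/\phi(\frac14)$. By Theorem 4, $\phi(2v)/\phi(v)$ is unbounded on $(0,\frac14]$. It is bounded on $[\frac18,\frac14]$, so there is $v\le\frac18$ with $\phi(2v)>4^r\phi(v)$.

Let $u$ be a maximizer of $F(w)=\phi(w)/w^r$ over $[v/2,1]$. We can locate $u$ using the following two inequalities:
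$$F(w)\le\frac{2^r\phi(v)}{v^r}<F(2v)\quad\text{for }w\in[\tfrac v2,v],\qquad F(w)\le2^r<F(\tfrac14)\quad\text{for }w\in[\tfrac12,1].$$
They show that $v<u<\frac12$. Both $u/2$ and $3u/2$ therefore lie in $[v/2,1]$, and the maximality of $u$ gives
$$\phi(u/2)\le2^{-r}\phi(u),\qquad \frac{\phi(3u/2)}k\le\frac{(3/2)^r}{3^r}\,\phi(u)=2^{-r}\phi(u).$$
Taking $s=t=u/2$ in (2) shows that $B_\infty(k)\ge2^r=k^\kappa$. Lemma 2 completes the proof. ∎

## 4 Matching Upper Bounds

The 2-norm combination does not exploit the form of the loss, and the rule of Theorem 4 ignores all information beyond consistency. This section gives a rule that is optimal up to a constant for a class of losses rich enough to exhibit every possible exponent.

### 4.1 A Combining Rule for Regular Losses

When $\phi>0$ on $(0,1]$, it is an increasing bijection of $[0,1]$. For $C\ge1$, we can then define
$$\sigma_C(u)=\phi^{-1}\big(\phi(u)^p/C\big)\le u .$$

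**Definition 6** *A regression loss with $\phi>0$ on $(0,1]$ is $\alpha$-regular with constant $C_0\ge1$ if:*

*(i) for each $\delta\in[0,1)$, the function $s\mapsto\ln\phi(s+\delta)-\ln\phi(s)$ is convex on $(0,1-\delta]$;*

*(ii) for each $C\ge C_0$, the function $\sigma_C$ is concave on $(0,1]$.*

Condition (i) holds whenever $(\ln\phi)'''\ge0$.

Fix an $\alpha$-regular loss and $C>\max\{C_0,B_\alpha(k)\}$. The rule first finds a function $g$ minimizing $\max_i\mathcal L_{Q_i}(h_i,g)$. This is a convex problem, and $g$ is consistent whenever some function is.

The rule then treats each point $x$ separately. Write $q_j=Q_j(x)$ and $a_j=h_j(x)$. For each $j$ with $q_j>0$ and each label $z\in[0,1]$, define
$$R_j(z)=\max\Big\{L(a_j,z),\ \ L(a_j,g(x)),\ \ \max_i\frac{q_i}{kq_j}L(a_i,z)\Big\},$$
$$I_{j,z}=\big\{y\in[0,1]:L(y,z)^p\le C\,R_j(z)\big\}.$$
The set $I_{j,z}$ is a closed interval containing $z$ and $a_j$. The rule returns any point $h(x)$ common to all these intervals. The following lemma shows that there is one.

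**Lemma 7** *Any two of the intervals $I_{j,z}$ intersect.*

**Proof:** Suppose that two of them are disjoint. They come from different sources, which we number 1 and 2, with $I_{1,z_1}$ to the left of $I_{2,z_2}$. Choose $y$ strictly between the two intervals, and define the positive numbers
$$u_1=y-z_1,\quad u_2=z_2-y,\quad y_1=y-a_1,\quad y_2=a_2-y .$$
For $n\in\{1,2\}$, let $\sigma_n=\sigma_C(u_n)$. Since $y\notin I_{n,z_n}$, we have $\phi(\sigma_n)>R_n(z_n)$. We use the three terms of $R_n$ in turn.

The first term gives $\sigma_n>|a_n-z_n|=|u_n-y_n|$, and thus
$$0\le u_n-\sigma_n<y_n. \tag{6}$$
The second gives $\sigma_n>|a_n-g(x)|$, and thus
$$\sigma_1+\sigma_2>a_2-a_1=y_1+y_2. \tag{7}$$
The third gives $k\phi(\sigma_1)>\frac{q_2}{q_1}\phi(u_1+y_2)$ and $k\phi(\sigma_2)>\frac{q_1}{q_2}\phi(u_2+y_1)$. Multiplying these inequalities eliminates the densities:
$$\phi(u_1+y_2)\,\phi(u_2+y_1)<k^2\,\phi(\sigma_1)\,\phi(\sigma_2). \tag{8}$$

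Now let $s=\frac12(\sigma_1+\sigma_2)$ and $t=\frac12(u_1-\sigma_1+u_2-\sigma_2)$. By (6) and (7), $0\le t\le s$. Also, $s+t=\frac12(z_2-z_1)\in(0,\frac12]$. The pair $(s,t)$ is therefore admissible in (2).

By (6), we have $\sigma_1+2t\le u_1+y_2\le1$ and $\sigma_2+2t\le u_2+y_1\le1$. Condition (i) with $\delta=2t$, followed by (8), yields
$$\Big(\frac{\phi(s+2t)}{\phi(s)}\Big)^2\le\frac{\phi(\sigma_1+2t)}{\phi(\sigma_1)}\cdot\frac{\phi(\sigma_2+2t)}{\phi(\sigma_2)}<k^2 .$$
Hence, the denominator in (2) equals $\phi(s)$. By condition (ii),
$$s\le\sigma_C\big(\tfrac12(u_1+u_2)\big)=\sigma_C(s+t),$$
that is, $\phi(s)\le\phi(s+t)^p/C$. This implies $B_\alpha(k)\ge C$, contrary to the choice of $C$. ∎

Pairwise intersecting compact intervals have a common point, so the rule is well defined. Each $I_{j,z}$ also meets $[\min_ja_j,\max_ja_j]$. The value $h(x)$ can thus be chosen to be a convex combination of the $h_j(x)$.

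**Theorem 8** *For any $\alpha$-regular loss with constant $C_0$,*
$$\tfrac12B_\alpha(k)\le C_\alpha(k)\le3\max\{C_0,B_\alpha(k)\}.$$

**Proof:** The lower bound is Lemma 2. Let $f$ be consistent. Since $h(x)\in I_{j,f(x)}$ whenever $Q_j(x)>0$, we can write
$$\mathrm E_{Q_j}[L(h,f)^p]\le C\Big[\mathcal L_{Q_j}(h_j,f)+\mathcal L_{Q_j}(h_j,g)+\frac1k\sum_i\mathcal L_{Q_i}(h_i,f)\Big]\le3C\epsilon .$$
The result follows from Lemma 1 by letting $C$ decrease to $\max\{C_0,B_\alpha(k)\}$. ∎

### 4.2 Tightness of the Exponent

In what follows, we write $u=s+t$ and $\xi=t/u\in[0,\frac12]$, so that $s=(1-\xi)u$ and $s+2t=(1+\xi)u$. We start with the power losses, for which $\kappa$ already appears as a worst case.

**Corollary 9** *For $\phi(t)=t^r$ with $r\ge1$, we have $\frac12b_r(k)\le C_\infty(k)\le3b_r(k)$, where*
$$b_r(k)=\min\Big\{2,\frac{1+k^{1/r}}2\Big\}^r .$$
*Moreover, $b_r(k)\le k^\kappa$ for all $r$, with equality when $r=\log_3k$.*

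**Proof:** The loss is $\infty$-regular with $C_0=1$, since $(\ln\phi)'''>0$ and $\sigma_C$ is linear. We have
$$B_\infty(k)=\max_{\xi\in[0,1/2]}\min\{(1-\xi)^{-r},\ k(1+\xi)^{-r}\}. \tag{9}$$
The first term increases with $\xi$ and the second decreases. With $K=k^{1/r}$, they cross at $\xi=(K-1)/(K+1)$, which is at most $\frac12$ exactly when $K\le3$. This gives $B_\infty(k)=b_r(k)$.

The concave function $K^\kappa$ agrees with $(1+K)/2$ at $K=1$ and $K=3$. Thus, $\min\{2,(1+K)/2\}\le K^\kappa$ for all $K\ge1$, with equality at $K=3$. ∎

The next loss behaves at each scale like a power, with an exponent that increases slowly as the scale shrinks. It shows that Theorem 5 is tight up to a factor of 8.

**Theorem 10** *For $\phi(t)=t^2e^{-(\ln t)^2/2}$ and all sufficiently large $k$,*
$$\tfrac12k^\kappa\le C_\infty(k)\le4k^\kappa .$$

**Proof:** Let $\psi=\ln\phi$ and $r(t)=2-\ln t\ge2$. Then
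$$\psi'=\frac rt,\qquad\psi''=-\frac{1+r}{t^2},\qquad\psi'''=\frac{3+2r}{t^3}.$$
Thus, $\phi''/\phi=(r^2-r-1)/t^2>0$, so $\phi$ defines a regression loss, and condition (i) holds.

For condition (ii), let $w=1/\psi'$. Its derivative $w'=1/r+1/r^2$ increases with $t$. Write $\sigma=\sigma_C(u)\le u$. Differentiating $\psi(\sigma)=\psi(u)-\ln C$ twice gives
$$\sigma'=\frac{w(\sigma)}{w(u)},\qquad\sigma''=\frac{w(\sigma)\,[w'(\sigma)-w'(u)]}{w(u)^2}\le0 .$$
The loss is therefore $\infty$-regular with $C_0=1$.

Next, observe that
$$\phi(\rho u)=\phi(u)\,\rho^{r(u)}e^{-(\ln\rho)^2/2}. \tag{10}$$
For $\rho\in[\frac12,\frac32]$, the last factor is at least $\frac34$. By (9), the ratio in (2) is then at most $\frac43b_{r(u)}(k)\le\frac43k^\kappa$, and Theorem 8 gives the upper bound. With $\rho=2$, (10) shows that $\phi(2u)/\phi(u)\to\infty$ as $u\to0$. The lower bound follows from Theorem 5. ∎

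### 4.3 Dependence on the Rényi Order

The following family provides the remaining exponents. For $\nu>0$, let
$$\phi_\nu(t)=\exp\big(c\,(1-t^{-\nu})\big),\qquad c=1+1/\nu .$$
Since $\phi_\nu''/\phi_\nu=(\nu+1)^2(t^{-2\nu-2}-t^{-\nu-2})\ge0$ on $(0,1]$, it defines a regression loss.

**Theorem 11** *For the loss $\phi_\nu$ and any $\alpha\in(1,\infty]$, we have $C_\alpha(k)=\Theta(k^\theta)$, where*
$$\theta=\max\Big\{0,\ \frac{1-p\,2^{-\nu}}{1-3^{-\nu}}\Big\}$$
*and the implied constants depend only on $\nu$ and $\alpha$.*

**Proof:** Condition (i) holds since $(\ln\phi_\nu)'''>0$. Let $C_0=e^{c(p-1)}$. For $C\ge C_0$, let $A=\frac1c\ln(C/C_0)\ge0$. Then
$$\sigma_C(u)=u\,(p+Au^\nu)^{-1/\nu},\qquad\sigma_C'(u)=p\,(p+Au^\nu)^{-1-1/\nu}.$$
The derivative is nonincreasing, so the loss is $\alpha$-regular with constant $C_0$. By Theorem 8, it remains to compute $B_\alpha(k)$.

Let $v=cu^{-\nu}$, which ranges over $[c2^\nu,\infty)$. The ratio in (2) equals
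$$C_0\exp\big(\min\{v\,a(\xi),\ \ln k-v\,b(\xi)\}\big),$$
where $a(\xi)=(1-\xi)^{-\nu}-p$ and $b(\xi)=p-(1+\xi)^{-\nu}$. The function $a$ is convex with $a(0)\le0$, and $b$ is concave with $b(0)\ge0$. With $a_*=a(\frac12)=2^\nu-p$ and $b_*=b(\frac12)=p-(2/3)^\nu>0$, it follows that
$$a(\xi)\le2\xi a_*,\qquad b(\xi)\ge2\xi b_* .$$

If $a_*\le0$, then $B_\alpha(k)\le C_0$, and $C_\alpha(k)=\Theta(1)$. If $a_*>0$, the minimum above is at most
$$\max_{w\ge0}\,\min\{wa_*,\ \ln k-wb_*\}=\frac{a_*}{a_*+b_*}\ln k=\theta\ln k .$$
Equality holds for $\xi=\frac12$ and $v=\ln k/(a_*+b_*)$, which is admissible for large $k$. Thus, $B_\alpha(k)=C_0k^\theta$ for large $k$. ∎

For example, for $\phi_1(t)=e^{2-2/t}$, the factor is bounded when $\alpha\le2$ and is of order $k^{\frac34\cdot\frac{\alpha-2}{\alpha-1}}$ when $2<\alpha<\infty$. For mixture targets, it is of order $k^{3/4}$.

We can now describe all the possible exponents.

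**Corollary 12** *As the loss ranges over all regression losses, the set of values of $\liminf_{k\to\infty}\log C_\alpha(k)/\log k$ is*
$$\{0\}\cup[\kappa,1]\quad\text{if }\alpha=\infty,\qquad\qquad[0,1]\quad\text{if }1<\alpha<\infty .$$
*Each of these values $\theta$ is attained by a loss with $C_\alpha(k)=\Theta(k^\theta)$.*

**Proof:** Lemma 2 and Theorems 3, 4, and 5 exclude all other values. The absolute loss gives $0$ by Theorem 4, and the insensitive loss gives $1$ by Theorem 5.

The exponent of Theorem 11 is continuous in $\nu$ and tends to $1$ as $\nu\to\infty$. For $p>1$, it vanishes at $\nu=\log_2p$. For $p=1$, it tends to $\kappa$ as $\nu\to0$, and $\kappa$ itself is attained in Theorem 10. ∎

## 5 General Convex Losses

This section considers $\alpha=\infty$ and losses that need not be functions of $|y-z|$. We assume only that $\mathcal Y$ is bounded or that $\mathcal Z$ is finite.

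### 5.1 Reduction to a Single Point

A *configuration* consists of weights $q_j\ge0$, predictions $a_j\in\mathcal Y$, and finitely supported label distributions $\mu_j$, for $j=1,\dots,k$. Write $L(y,\mu)=\mathrm E_{z\sim\mu}[L(y,z)]$ and $\bar\mu=\frac1k\sum_j\mu_j$, and define
$$V=\inf_{y\in\mathcal Y}\sum_jq_jL(y,\mu_j),\qquad E_1=\sum_jq_jL(a_j,\mu_j),\qquad E_2=\sum_jq_jL(a_j,\bar\mu).$$
Let $\Gamma(k)$ be the least constant such that $V\le\Gamma(k)(E_1+E_2)$ for all configurations.

We use the following minimax theorem [4]: for finitely many convex functions $F_n$ on a convex set, there is a probability vector $\lambda$ such that $\inf\max_nF_n=\inf\sum_n\lambda_nF_n$.

**Theorem 13** *For any such loss, $\frac12\Gamma(k)\le C_\infty(k)\le2\Gamma(k)$.*

**Proof:** For the upper bound, fix an instance and a finite set $S$ of pairs $(j,f)$ with $f$ consistent. By the minimax theorem, there is a distribution over $S$ such that
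$$\inf_h\max_{(j,f)\in S}\mathcal L_{Q_j}(h,f)=\inf_h\mathrm E\,[\mathcal L_{Q_j}(h,f)].$$
Let $\lambda_j$ be the probability of $j$, and let $\rho_j$ be the conditional distribution of $f$ given $j$. If $\lambda_j=0$, let $\rho_j$ be concentrated on any consistent function.

Each point $x$ defines a configuration, with $q_j=\lambda_jQ_j(x)$, $a_j=h_j(x)$, and $\mu_j$ the law of $f(x)$ under $\rho_j$. The right-hand side above equals $\sum_xV(x)$. By consistency,
$$\sum_xE_1(x)=\sum_j\lambda_j\,\mathrm E_{\rho_j}[\mathcal L_{Q_j}(h_j,f)]\le\epsilon,\qquad\sum_xE_2(x)=\sum_{i,j}\frac{\lambda_i}k\,\mathrm E_{\rho_j}[\mathcal L_{Q_i}(h_i,f)]\le\epsilon .$$
Thus, for any $C>2\Gamma(k)$, some $h$ has loss at most $C\epsilon$ on all pairs of $S$. If $\mathcal Z$ is finite, we can take $S$ to contain all pairs. If $\mathcal Y$ is bounded, the same conclusion follows by compactness.

For the lower bound, fix a configuration. By homogeneity, we can assume that $\sum_jq_j=1$. By rational approximation, we can assume that each $\mu_j$ is uniform over a list $(z_{j,n})_{n\in\mathbb Z_N}$, with repetitions allowed. Let $\mathcal X$ consist of the pairs $(\pi,n)$, where $\pi$ is a permutation of $\{1,\dots,k\}$ and $n\in\mathbb Z_N$. Define
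$$Q_i(\pi,n)=\frac{q_{\pi(i)}}{(k-1)!\,N},\qquad h_i(\pi,n)=a_{\pi(i)},\qquad f_{j,l}(\pi,n)=z_{\pi(j),\,n+l}\quad(l\in\mathbb Z_N).$$
Then $\mathcal L_{Q_j}(h_j,f_{j,l})=E_1$ and, for $i\ne j$,
$$\mathcal L_{Q_i}(h_i,f_{j,l})=\frac1{k-1}\sum_{i'\ne j'}q_{i'}L(a_{i'},\mu_{j'})\le2E_2 .$$
All the $f_{j,l}$ are therefore consistent for any $\epsilon>2(E_1+E_2)$. For any $h$, the average of $\mathcal L_{Q_j}(h,f_{j,l})$ over $j$ and $l$ equals
$$\frac1{k!\,N}\sum_{\pi,n}\sum_jq_{\pi(j)}L\big(h(\pi,n),\mu_{\pi(j)}\big)\ge V .$$
Hence $V\le2C_\infty(k)(E_1+E_2)$. ∎

### 5.2 Margin-Based Losses

Let $\mathcal Y=\mathbb R$, $\mathcal Z=\{-1,+1\}$, and $L(y,z)=\ell(yz)$, where $\ell\ge0$ is convex and $\ell(0)>0$. Define
$$H(A,B)=\inf_y\,[A\ell(y)+B\ell(-y)],\qquad H(\eta)=H(1,\eta).$$
The function $H(A,B)$ is positively homogeneous and nondecreasing in each argument. For $\eta\in(0,1]$, we have $H(\eta)\ge2\eta\,\ell(0)>0$.

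**Theorem 14** *For any margin-based loss, $\frac18G(k)\le C_\infty(k)\le4G(k)$, where*
$$G(k)=\sup_{0<m\le1}H\Big(\frac1{H(m/k)},\ \frac m{H(m)}\Big).$$

**Proof:** By Theorem 13, it suffices to show that $G/4\le\Gamma\le2G$.

Fix a configuration, and let $\eta_j=\mu_j(-1)$ and $\bar\eta=\bar\mu(-1)$. Reversing all signs if needed, we can assume that $\bar\eta\le\frac12$. If $\bar\eta=0$, then $V\le E_1$. This suffices, since taking $m=1$ shows that $G\ge1$.

Otherwise, let $m=\min\{1,k\bar\eta\}$, so that $\eta_j\le m$ for all $j$ and $\bar\eta\ge m/k$. With $A=\sum_jq_j$ and $B=\sum_jq_j\eta_j$, we can write
$$A\,H(m/k)\le\sum_jq_j\Big[\ell(a_j)+\frac mk\ell(-a_j)\Big]\le2E_2,$$
$$B\,\frac{H(m)}m\le\sum_jq_j\eta_j\Big[\frac{\ell(a_j)}m+\ell(-a_j)\Big]\le2E_2+E_1 .$$
Thus, $V\le H(A,B)\le2(E_1+E_2)\,G$.

Conversely, fix $m\in(0,1]$. Let $q_1=1/H(m/k)$, $q_2=1/H(m)$, and $q_j=0$ for $j>2$. Let $\eta_2=m$ and $\eta_j=0$ for $j\ne2$, so that $\bar\eta=m/k$. Choose $a_1$ and $a_2$ attaining the infima defining $H(m/k)$ and $H(m)$ within a factor $1+\delta$. Then $E_1$ and $E_2$ are each at most $2(1+\delta)$, while $V\ge H(q_1,mq_2)$. Letting $\delta\to0$ gives $\Gamma\ge G/4$. ∎

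For the exponential loss $\ell(y)=e^{-y}$, we have $H(A,B)=2\sqrt{AB}$, and the expression defining $G(k)$ equals $k^{1/4}$ for every $m$. Therefore,
$$\tfrac18k^{1/4}\le C_\infty(k)\le4k^{1/4}.$$
Since $0<\frac14<\kappa$, the gap of Theorem 5 does not extend to unbounded classification losses.

## 6 Conclusion

We determined how far the multiple source guarantees of [7] can be improved for rules that do not depend on the target function. Without further assumptions on the loss, the factor $k$ can be reduced to $(k+1)/2$ and no further. For regression losses and mixture targets, the $\beta$-inequality is necessary and sufficient for a bounded factor. Its failure costs a factor of order at least $k^{\log2/\log3}$, and this order is attained. Two questions remain open: whether $B_\alpha(k)$ determines the optimal factor for irregular regression losses, and what the optimal factor is for vector-valued regression.
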